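# The facets of mixed integer covers on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the facets of the convex hull of the mixed integer vertex covers of any tree with rational requirements. Apart from inequalities in two integer variables, they are in bijection with those extreme rays of the projection cone of Conforti, Wolsey and Zambelli whose support meets two combinatorial conditions.

This leads to a minimal description of the continuous mixing set with flows: of the $2^q$ known inequalities attached to a cycle on $q$ rows with distinct fractional parts, exactly two define facets. We also disprove the conjecture that the multipliers at the leaves of a tree are always $0$ or $1$. With $m$ continuous variables, the largest such multiplier is $m^{(1/2+o(1))m}$.

## 1 Introduction

Let $G=(U\cup V,E)$ be a bipartite graph, $I$ a set of its nodes and $b\in\mathbb Q^E$. The *mixed integer vertex covers* of $G$ form the set

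$$S^{(G,I)}=\{x\in\mathbb R^{U\cup V}\mid x_i+x_j\ge b_{ij},\ ij\in E;\ x_i\in\mathbb Z,\ i\in I\}.$$

Several relaxations of lot-sizing problems reduce to the case in which $G$ is a tree. Among them are the mixing set [8], the continuous mixing set [11] and the *continuous mixing set with flows* [3, 5],

$$X^{CMF}=\{(s,r,z,x)\in\mathbb R\times\mathbb R^n_+\times\mathbb R^n_+\times\mathbb Z^n\mid s+r_i+z_i\ge b_i,\ z_i\le x_i,\ i=1,\dots,n\}.$$

Conforti, Di Summa, Eisenbrand and Wolsey [2] found an extended formulation of $\mathrm{conv}(S^{(G,I)})$. Conforti, Wolsey and Zambelli [5] studied the projection of a variant of it. For trees they obtained necessary conditions on the multipliers that produce a facet, and deduced that cycle inequalities describe $\mathrm{conv}(X^{CMF})$ [5, Theorem 23]. They left open the characterization of the facets for a general tree, and conjectured that the multipliers at the leaves are always $0$ or $1$.

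Linear descriptions are also known for half-integral $b$ [4] and for sets arising from lot-sizing on trees and bidirected paths [6, 7]. Yu and Küçükyavuz [12] recover the hulls of the mixing and continuous mixing sets through discrete convexity. Zambelli [13] has shown that one can optimize over $S^{(G,I)}$ in strongly polynomial time, and lists the description in the original variables as an open problem. Here we give a condition that is both necessary and sufficient for a facet, and that applies to every tree.

Section 2 recalls the formulation of [5] in coordinates suited to trees. Section 3 proves the characterization, Theorem 4, and expresses the coefficients of a facet as determinants. The lattice and midpoint operations used there are standard in discrete convex analysis [9], and the lattice property is also the basis of [13].

Section 4 contains the applications. We list the facets in closed form for a class of trees that covers the mixing sets studied in [5]. We then reduce the description of $\mathrm{conv}(X^{CMF})$ to a minimal one, and separate it in $O(n^2\log n)$ operations. Finally we show that every minimal balanced collection of proper subsets gives a facet for some tree, which refutes the conjecture.

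## 2 The extended formulation on a tree

Let $G$ be a tree with node set $N$ and at least one edge, and let $L=N\setminus I$. We allow rows $\pm x_v\pm x_w\ge b_{vw}$ with any signs. Remark 3 will justify the following assumption.

**A1)** Every integer node is a leaf, and its neighbor is continuous.

Let $k$ be a positive integer such that $kb$ is integral. Working outwards from one node, we can choose signs and integers $\gamma_v$ so that the substitution $y_v=\pm kx_v+\gamma_v$ turns each row into one of the form $y_v\ge y_w$. We regard this row as an arc $(v,w)$ with tail $v$ and head $w$. For $i\in I$, let $h_i\in\{0,\dots,k-1\}$ be the residue of $\gamma_i$ modulo $k$. By total unimodularity [5, Remark 1], the substitution maps $\mathrm{conv}(S^{(G,I)})$ onto $P=\mathrm{conv}(Y)$, where

$$Y=\{y\in\mathbb Z^N\mid y_v\ge y_w,\ (v,w)\in E;\ \ y_i\equiv h_i \pmod k,\ i\in I\}.$$

For integers $a\le a'$ we write $(a,a']=\{a+1,\dots,a'\}$. If $v$ is an end of the arc $e$, then $N(e,v)$ is the node set of the component of $G-e$ that contains $v$.

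**Remark 1** *An integer vector that satisfies the constraints on a subtree extends to a point of $Y$. The set $Y$ is closed under adding $\pm k\mathbf 1$, and under adding $k$ to all coordinates in $N(e,v)$, where $v$ is the tail of $e$. The second operation raises the slack of $e$ by $k$ and changes no other slack. In particular $P$ is full-dimensional.*

Up to the numbering, signs and integer translations of the auxiliary variables, the formulation of [5, Theorems 3 and 11] reads

$$y_v=\mu_v^1+\dots+\mu_v^k,\qquad v\in N, \tag{1}$$

$$\mu_i^t-\mu_i^k=1\ \ (1\le t\le h_i),\qquad \mu_i^t-\mu_i^k=0\ \ (h_i<t\le k),\qquad i\in I, \tag{2}$$

$$\mu_v^t-\mu_w^t\ge0,\qquad (v,w)\in E,\ t=1,\dots,k. \tag{3}$$

Give the row (3) for arc $e$ and index $t$ a multiplier $u_e^t$, and extend $u_e^t$ to all $t\in\mathbb Z$ with period $k$. The *projection cone* $\mathcal K$ consists of the vectors $u\ge0$ for which there is $c\in\mathbb R^L$ with

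$$\sum_{e\text{ leaves }v}u_e^t-\sum_{e\text{ enters }v}u_e^t=c_v,\qquad v\in L,\ t\in\mathbb Z. \tag{4}$$

We call the left-hand side the *divergence* of $u^t$ at $v$. For $u\in\mathcal K$ and $y\in Y$, let

$$\Phi_u(y)=\sum_{e=(v,w)\in E}\ \sum_{t\in(y_w,y_v]}u_e^t\ \ge\ 0. \tag{5}$$

Define $U_e$ by $U_e(0)=0$ and $U_e(t)-U_e(t-1)=u_e^t$. Then

$$\Phi_u(y)=\sum_{v\in N}\Gamma_v(y_v),\qquad\text{where }\ \Gamma_v=\sum_{e\text{ leaves }v}U_e-\sum_{e\text{ enters }v}U_e. \tag{6}$$

For $v\in L$ we have $\Gamma_v(t)=c_vt$. For $i\in I$, periodicity makes $\Gamma_i$ affine on $h_i+k\mathbb Z$. Thus $\Phi_u$ extends to an affine function on $\mathbb R^N$, and $\Phi_u\ge0$ is valid for $P$. By Remark 1, $\Phi_u$ vanishes on all of $P$ only if $u=0$.

**Lemma 2 (Conforti, Wolsey and Zambelli [5])** *Every facet of $P$ is defined by $\Phi_u\ge0$ for some $u\in\mathcal K$.*

*Proof:* The system (2),(3) consists of difference constraints with integer data, so it defines an integral polyhedron. Its integer points are mapped into $Y$ by (1). Every $y\in Y$ is the image of the point $\mu_v^t=\lfloor (y_v+k-t)/k\rfloor$. Hence (1)–(3) projects onto $P$.

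By linear programming duality, a facet-defining inequality is a combination of (1)–(3) with multipliers $u\ge0$ on (3). Cancellation of $\mu_v^t$ for $v\in L$ gives (4). At the point above, the slack of (3) is the number of integers congruent to $t$ in $(y_w,y_v]$. So the slack of the combination is $\Phi_u(y)$. $\square$

**Remark 3** *Assumption A1) entails no loss of generality.*

Indeed, integer nodes need no auxiliary variables [5, Remark 5]. We may therefore split each integer node into one leaf per incident edge, describe the hull for each resulting piece, and identify the copies of each variable. A piece either satisfies A1) or is a single edge between integer nodes, whose hull is obtained by rounding the right-hand side. By Remark 1, which does not use A1), a facet of a piece gives a facet for the whole tree. Different pieces give different facets.

The same splitting yields a linear description whenever the continuous nodes of a bipartite graph induce a forest. Bounds can be added by fixing integer leaves [5, Lemmas 8 and 9]. In these two situations some of the inequalities may become redundant.

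## 3 On the facets of the projection

Let $u\in\mathcal K$. For $t\in\mathbb Z$, let $F_t$ be the forest on $N$ formed by the arcs with $u_e^t>0$. Components are taken without regard to orientation. For $i\in I$ and $v\in N$, let

$$B_i=(h_i,h_i+k],\qquad J_i(v)=\{t\in B_i\mid i\text{ and }v\text{ lie in the same component of }F_t\}.$$

Thus $J_i(i)=B_i$. If $e$ has ends $v$ and $w$, with $v$ nearer to $i$, then $J_i(w)=\{t\in J_i(v)\mid u_e^t>0\}$.

We call $u$ *admissible* if it has the following three properties.

**C1)** $u$ spans an extreme ray of $\mathcal K$.

**C2)** No component of any $F_t$ contains two integer nodes.

**C3)** Let $i\in I$, and let $e$ have ends $v$ and $w$, with $v$ nearer to $i$. Then $J_i(w)$ is an initial segment of $J_i(v)$ if $e$ leaves $v$, and a final segment of $J_i(v)$ if $e$ enters $v$.

A segment may be empty or the whole set. Under C3), each $J_i(v)$ consists of consecutive integers.

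**Theorem 4** *Let $G$ be a tree with rational requirements that satisfies A1). The following inequalities define all the facets of $P$, and each of them defines a facet.*

*(i) $y_i-y_j\ge\rho_{ij}$, where $i,j\in I$, the path from $i$ to $j$ is directed, and $\rho_{ij}=(h_i-h_j)\bmod k$ is not zero.*

*(ii) $\Phi_u\ge0$, where $u$ is admissible.*

*No facet is of both types. The multipliers of a facet of type (ii) are unique in $\mathcal K$ up to a positive factor.*

The proof rests on three lemmas. Call $S\subseteq L$ *free* for $u$ if it is the node set of a component of some $F_t$. We write $c(S)=\sum_{v\in S}c_v$.

**Lemma 5** *Let $u\in\mathcal K$ satisfy C2). Let $W$ be the space of real vectors $u'$ that vanish wherever $u$ does and satisfy (4) for some $c'$. Then $u'\mapsto c'$ is an isomorphism from $W$ onto $\{c'\in\mathbb R^L\mid c'(S)=0\text{ for every free }S\}$.*

*Proof:* On a tree, a real flow with prescribed divergences exists exactly when they sum to zero, and it is then unique. Apply this to each component of each $F_t$. If the component has an integer node, the divergence at that node is unconstrained, so no condition on $c'$ arises. $\square$

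### 3.1 Necessity of the conditions

For $v=i$, the monotonicity in the next lemma is the cyclic property of [5, Lemma 19]. We need it on every arc of the tree.

**Lemma 6** *Let $u\in\mathcal K$ and $Z=\{y\in Y\mid\Phi_u(y)=0\}$. Suppose that $Z\neq\emptyset$ and that $y_i-y_j$ is not constant on $Z$ for any distinct $i,j\in I$. Then C2) and C3) hold. Moreover, in the notation of C3), $u_e^t$ is nonincreasing on $J_i(v)$ if $e$ leaves $v$, and nondecreasing on $J_i(v)$ if $e$ enters $v$.*

*Proof:* Say that $y\in\mathbb Z^N$ *fits* $u$ if, for every arc $e=(v,w)$, we have $y_v\ge y_w$ and

$$y_v\ge t\iff y_w\ge t\qquad\text{whenever }u_e^t>0. \tag{7}$$

By (5), $Z$ is the set of points of $Y$ that fit $u$. Constant vectors fit $u$. The vectors that fit $u$ are closed under the componentwise maximum $\vee$, the componentwise minimum $\wedge$, and translation by $\pm k\mathbf 1$.

Suppose that $i,j\in I$ are distinct and lie in one component of $F_t$. Applying (7) to all indices congruent to $t$ gives $\lfloor(y_i-t)/k\rfloor=\lfloor(y_j-t)/k\rfloor$ on $Z$. Then $y_i-y_j$ is constant on $Z$, which is excluded. This proves C2).

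Fix $i\in I$.

**Claim:** *There are $y\le y'$ in $Z$ with $y_i=h_i$, $y_i'=h_i+k$, and $y_j=y'_j$ for all $j\in I\setminus\{i\}$.*

Consider the pairs in $Z$ with $y\le y'\le y+k\mathbf 1$, $y_i=h_i$ and $y'_i=h_i+k$. There is such a pair with $y'=y+k\mathbf 1$. Choose one that differs at as few integer nodes as possible, and suppose $y_j'=y_j+k$ for some $j\in I\setminus\{i\}$. Take $z\in Z$ with $z_j-z_i\ne y_j-y_i$.

If $z_j-z_i>y_j-y_i$, translate $z$ so that $z_i=y_i$. Then $z_j\ge y'_j$, and we replace $y$ by $(y\vee z)\wedge y'$. Otherwise translate $z$ so that $z_i=y'_i$. Then $z_j\le y_j$, and we replace $y'$ by $(y\vee z)\wedge y'$. In both cases the new pair agrees at $j$ and wherever the old pair did. This contradiction proves the claim.

Let $e,v,w$ be as in C3). Applying (7) along the path from $i$ to $v$ shows that $J_i(v)\subseteq(y_v,y'_v]$. It thus suffices to compare $u_e^t$ and $u_e^{t+1}$ when $y_v<t<y'_v$.

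Let $R=N(e,w)$, so that $i\notin R$. Let $\Psi$ be the sum of the terms of (5) that belong to $e$ and to the arcs inside $R$. We evaluate $\Psi$ at integer vectors that satisfy the inequalities of these arcs and agree with $y$ on $R\cap I$. There it is nonnegative, and as in (6)

$$\Psi(z)=\varepsilon U_e(z_v)+\sum_{p\in R\cap L}c_pz_p+\text{constant},$$

where $\varepsilon=1$ if $e$ leaves $v$ and $\varepsilon=-1$ otherwise.

The vectors $z^\pm=(y\vee(t\pm1)\mathbf 1)\wedge y'$ fit $u$, agree with $y$ on $R\cap I$, and have $z^\pm_v=t\pm1$. So $\Psi(z^+)=\Psi(z^-)=0$. Let $z'$ and $z''$ be obtained by rounding $(z^++z^-)/2$ down and up. They satisfy the arc inequalities and agree with $y$ on $R\cap I$. Also $z'_v=z''_v=t$ and $z'+z''=z^++z^-$. Therefore

$$0\le\Psi(z')+\Psi(z'')-\Psi(z^+)-\Psi(z^-)=\varepsilon\,(u_e^t-u_e^{t+1}).$$

This is the stated monotonicity, and it implies C3). $\square$

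### 3.2 Sufficiency of the conditions

**Lemma 7** *Let $u\in\mathcal K$ satisfy C2) and C3). If $e=(v,w)$ and $u_e^t=0$, there is $y\in Y$ with $\Phi_u(y)=0$ and $y_w<t\le y_v$.*

*Proof:* For a node $p$, call the nonempty sets $J_i(p)+\ell k$, $\ell\in\mathbb Z$, the *$i$-intervals at $p$*. By C2), the intervals at $p$, taken over all $i$ and $\ell$, are pairwise disjoint. An integer $a$ *splits* $(\alpha,\beta]$ if $\alpha<a<\beta$. For an end $p$ of an arc $f$, call $a$ *clear for $(f,p)$* if it splits no $i$-interval at $p$ with $i\in N(f,p)$.

**Claim 1** *Suppose that $a$ is clear for $(f,p)$, or that $u_f^au_f^{a+1}=0$. Then there is an integer $a'$, clear for $(f,p)$, such that:*

- *if $p$ is the head of $f$, then $a'\le a$ and $u_f$ vanishes on $(a',a]$;*
- *if $p$ is the tail of $f$, then $a'\ge a$ and $u_f$ vanishes on $(a,a']$.*

If $a$ is clear, take $a'=a$. Otherwise $a$ splits an $i$-interval $(\alpha,\beta]$ at $p$, and $p$ is the end of $f$ nearer to $i$. By disjointness, $\alpha$ and $\beta$ are clear.

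If $p$ is the head, C3) says that $u_f$ is positive exactly on a final segment of $(\alpha,\beta]$. This segment misses $a$ or $a+1$, hence all of $(\alpha,a]$, and we take $a'=\alpha$. If $p$ is the tail, the segment is initial and misses $(a,\beta]$, and we take $a'=\beta$.

**Claim 2** *If $a$ is clear for $(f,p)$, there is an integer vector $y$ on $N(f,p)$ with $y_p=a$ that satisfies the constraints of $Y$ on this subtree and makes its terms in (5) vanish.*

We use induction on $|N(f,p)|$. If $p\in I$, then $N(f,p)=\{p\}$, and being clear means $a\equiv h_p\pmod k$.

Let $p\in L$, and let $f'\ne f$ be an arc joining $p$ to a node $p'$. Suppose that $a$ splits an $i$-interval at $p'$ with $i\in N(f',p')$, and that $u_{f'}^a$ and $u_{f'}^{a+1}$ are both positive. Then $a$ splits an $i$-interval at $p$, which is excluded. So Claim 1 applies to $(f',p')$ and $a$. It provides a clear value $y_{p'}=a'$ for which the inequality of $f'$ holds and its term in (5) vanishes. Extend $y$ to $N(f',p')$ by induction. Doing this for every $f'$ proves the claim.

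Now apply Claim 1 to $(e,w)$ with $a=t-1$, and to $(e,v)$ with $a=t$. We obtain clear values $y_w<t\le y_v$ such that $u_e$ vanishes on $(y_w,y_v]$. Claim 2 extends them to the two sides of $e$. $\square$

*Proof of Theorem 4.* Call a facet *pure* if $y_i-y_j$ is constant on it for some distinct $i,j\in I$. Since $P$ is full-dimensional, such a facet is defined by a lower bound on a difference of this kind.

By Remark 1, $y_i-y_j$ is bounded below only if the path from $i$ to $j$ is directed, and its minimum is then $\rho_{ij}$. If $\rho_{ij}=0$, all arcs of the path are tight at the minimum. There are at least two of them, so we do not get a facet. If $\rho_{ij}>0$, the slack $\rho_{ij}$ can be placed on any one arc of the path. We may also raise the slack of any arc off the path, and translate by $k\mathbf 1$. The face thus has dimension $|N|-1$. So the pure facets are those in (i).

Consider a facet that is not pure. By Lemma 2 it is defined by some $u\in\mathcal K$, and by Lemma 6 every such $u$ satisfies C2) and C3). Suppose that $u'$ defines the same facet, and scale it so that $\Phi_{u'}=\Phi_u$. Then $c'=c$ by (6). The vector $u+u'$ also defines the facet, so it satisfies C2). Lemma 5, applied to $u+u'$, gives $u'=u$. If $u$ is a sum of two nonzero vectors of $\mathcal K$, both define the facet and are therefore multiples of $u$. Thus C1) holds.

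Conversely, let $u$ be admissible. The set $\{y\in P\mid\Phi_u(y)=0\}$ is a proper face of $P$, so it lies in a facet, defined by some $u'\in\mathcal K$. If $u_e^t=0$, then $\Phi_{u'}$ vanishes at the point given by Lemma 7, and (5) yields $u'^{\,t}_e=0$. So the support of $u'$ lies in that of $u$. By C1), $u'$ is a multiple of $u$, and $u$ defines a facet. Finally $c\ne0$ by Lemma 5, so this facet is not pure. $\square$

### 3.3 The coefficients of a facet

**Corollary 8** *Let $u$ be admissible, scaled to have coprime integer entries, and let $m=|L|$.*

*(a) $u^{t+1}=u^t$ unless $t\equiv h_i\pmod k$ for some $i\in I$.*

*(b) The incidence vectors of the free sets have rank $m-1$. Let $\chi^{S_1},\dots,\chi^{S_{m-1}}$ be independent ones. Up to a common factor, each positive $u_e^t$ equals $|\det(\chi^{S_1},\dots,\chi^{S_{m-1}},\chi^S)|$. Here $S$ is a component of $F_t-e$ that contains an end of $e$ and no integer node.*

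*(c) All entries of $u$ are at most $m^{m/2}$. If $L$ induces a path, they are $0$ or $1$.*

*Proof:* (a) If $t$ is congruent to no $h_i$, Lemma 6 with $v=i$ shows that $u^{t+1}-u^t$ has nonpositive divergence at every integer node. Its divergence on $L$ is zero. The divergences sum to zero, so they all vanish, and on a tree this forces $u^{t+1}=u^t$.

(b) Condition C1) says that $\dim W=1$ in Lemma 5. This gives the rank, and shows that $c(S)$ is a fixed multiple of the determinant. Summing (4) over $S$ gives $u_e^t=\pm c(S)$.

(c) The determinants are integers, so they are a common integer multiple of the entries of $u$. Hadamard's inequality gives the first bound. If $L$ induces a path, all the sets involved are subpaths, and the matrix is totally unimodular. $\square$

By (a), a facet is specified by at most $\max\{1,|I|\}$ forests, however large $k$ is.

## 4 On mixing sets

### 4.1 Trees with a center

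A node $o\in L$ is a *center* if $h_i=h_j$ whenever $i,j\in I$ lie in the same component of $G-o$. For $i\in I$, let $\sigma_i^+(y)$ be the total slack of the arcs on the path between $o$ and $i$ that point away from $o$. Let $\sigma_i^-(y)$ be the total slack of the other arcs on this path. Call $i$ *outgoing* if all arcs of the path point away from $o$, *incoming* if all point towards $o$, and *mixed* otherwise.

A *cycle* $C$ is a directed cycle on at least two integer nodes whose values $h_i$ are pairwise distinct. For $(i,j)\in C$, let $d_i=(h_i-h_j)\bmod k$. The *cycle inequality* is

$$\sum_{i\in V(C)}\big(d_i\,\sigma_i^+(y)+(k-d_i)\,\sigma_i^-(y)\big)\ \ge\ \frac12\sum_{i\in V(C)}d_i(k-d_i). \tag{8}$$

The points $h_i$, $i\in V(C)$, divide the circle $\mathbb Z_k$ into $|V(C)|$ cyclic intervals of the form $(h,h']$, which we call *gaps*. The cycle is *proper* if:

- for every $(i,j)\in C$, the interval $(h_j,h_i]$ is a gap when $i$ is outgoing, and $(h_i,h_j]$ is a gap when $i$ is incoming;
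- $V(C)$ does not consist of just one outgoing and one incoming node.

**Theorem 9** *Let $G$ satisfy A1) and have a center. The inequalities of Theorem 4(i), the inequalities $y_v\ge y_w$ for $(v,w)\in E$, and the inequalities (8) for proper cycles form a minimal description of $P$.*

*Proof:* Let $\mathbf 1_e$ be the multiplier vector equal to $1$ on the arc $e$ for all $t$, and to $0$ elsewhere. It is admissible and gives the inequality of $e$.

Let $A$ be a nonempty proper final segment of $B_i$, and let $\chi_A$ be the indicator of $A+k\mathbb Z$. Define $u^{i,A}$ on the path between $o$ and $i$ as $\chi_A$ on the arcs that point away from $o$, and as $1-\chi_A$ on the others. Set it to zero off the path. For a cycle $C$, let $A_i$ be the final segment of $B_i$ of length $d_i$, and put $u^C=\sum_{i\in V(C)}u^{i,A_i}$. The sum $\sum_i\chi_{A_i}$ is constant, so $u^C\in\mathcal K$.

**I.** We show that every admissible $u$ is a multiple of some $\mathbf 1_e$ or some $u^C$. This step adapts the cycle argument of [5, Theorem 23].

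Let the *signed flow* on $e$ be $u_e$ if $e$ points away from $o$, and $-u_e$ otherwise. By Lemma 6, the signed flow on the arc incident with $i\in I$ is nondecreasing on $B_i$. It therefore equals a constant plus $\sum_A\omega_{iA}\chi_A$, with $\omega_{iA}\ge0$. By (4), the signed flow on any arc is a constant plus the sum of these functions over the integer nodes beyond it. Hence

$$u=\sum_{i,A}\omega_{iA}u^{i,A}+\sum_e\kappa_e\mathbf 1_e$$

for some numbers $\kappa_e$.

All integer nodes beyond $e$ have the same set $B_i$. On $e$, the first sum vanishes at the first element of this set if $e$ points away from $o$, and at the last element otherwise. So $\kappa_e\ge0$. If some $\kappa_e>0$, then $u$ is a multiple of $\mathbf 1_e$ by C1).

Suppose now that $\kappa=0$. By (4) at $o$, the function $\sum\omega_{iA}\chi_A$ is constant. Regard the segment $A=(a,h_i+k]$ as an arc from $h_i$ to $a$ in $\mathbb Z_k$. Then $\omega$ is a nonzero circulation without loops. A simple cycle in its support gives a vector $u^C$ whose support lies in that of $u$. By C1), $u$ is a multiple of $u^C$.

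**II.** We show that $u^C$ is admissible exactly when $C$ is proper.

The paths from $o$ to the nodes of $C$ meet only at $o$. For $i\in V(C)$, the set $J_i(o)$ is $A_i$, $B_i\setminus A_i$ or empty, according as $i$ is outgoing, incoming or mixed. Condition C3) for $i$ always holds along the path of $i$ itself.

If $J_i(o)$ is a gap, all multipliers are constant on it, and C3) holds for $i$ everywhere. If $J_i(o)$ is nonempty and is not a gap, then $\chi_{A_\ell}$ rises from $0$ to $1$ inside it for some $\ell\neq i$. In that case C3) fails on the first arc of the path from $o$ to $\ell$. So C3) is equivalent to the first requirement on a proper cycle. Given this, C2) fails exactly when two of the gaps $J_i(o)$ coincide, which is the case excluded by the second requirement.

It remains to check C1) for a proper cycle. Let $u'\in\mathcal K$ have its support in that of $u^C$. Along the path to $i\in V(C)$, the signed flows of $u'$ differ by constants. If $i$ is mixed, one of them vanishes on $A_i$ and another vanishes on $B_i\setminus A_i$, so all are constant on both sets. If $i$ is not mixed, they vanish outside the gap $J_i(o)$. On this gap the flows along all other paths are constant, and (4) at $o$ makes those along the path to $i$ constant too. Thus $u'=\sum_i\omega_iu^{i,A_i}$. For $(i,j)\in C$, comparing (4) at $o$ for $t=h_j$ and $t=h_j+1$ gives $\omega_i=\omega_j$. So $u'$ is a multiple of $u^C$.

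**III.** We compute the inequality. The path to $i$ contributes

$$\sigma_i^-(y)+\frac{d_i}{k}(y_o-y_i)+\pi_i(y_o)$$

to (5), where $\pi_i$ has period $k$. The function $\pi_i$ falls linearly from $0$ at $h_i$ to $-d_i(k-d_i)/k$ at $h_i+k-d_i$, and then returns linearly to $0$. The sum of the $\pi_i$ is constant, so it equals its mean $-\sum_id_i(k-d_i)/(2k)$. Since $y_o-y_i=\sigma_i^+-\sigma_i^-$, the inequality $k\Phi_{u^C}\ge0$ is (8). $\square$

For the mixing set all integer nodes are outgoing, and the proper cycles give the mixing inequalities of [8]. For the continuous mixing set all are mixed, and we obtain the inequalities of [11]. For a star with both outgoing and incoming leaves, a proper cycle uses only one kind. By the splitting in Remark 3, this gives the description of the double mixing set in [5, Theorem 22].

### 4.2 Continuous mixing set with flows

Let $b\in\mathbb Q^n$ and $f_i=b_i-\lfloor b_i\rfloor$. Replace $z_i\ge0$ by $z_i\ge\ell_i$, where $\ell_i$ is a new integer variable, and put

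$$y_o=ks,\quad y_{p_i}=k(s+r_i),\quad y_{q_i}=k(b_i-z_i),\quad y_i=k(b_i-x_i),\quad y_{i'}=k(b_i-\ell_i).$$

The constraints become the arcs $(p_i,o)$, $(p_i,q_i)$, $(q_i,i)$ and $(i',q_i)$. Since $h_i=h_{i'}$, the node $o$ is a center and there are no facets of type (i). All integer nodes are mixed.

Apply Theorem 9 and fix $\ell=0$, as permitted by [5, Lemma 8]. We find that $\mathrm{conv}(X^{CMF})$ is described by its $4n$ defining inequalities together with

$$\sum_{i\in V(C)}\big(r_i+w_i+\delta_i(s-b_i)\big)\ \ge\ \frac12\sum_{i\in V(C)}\delta_i(1-\delta_i),\qquad w_i=\begin{cases}z_i,&i\in T,\\ \delta_ix_i,&i\notin T.\end{cases} \tag{9}$$

Here $C$ is a directed cycle on at least two indices with distinct $f_i$, the set $T\subseteq V(C)$ is arbitrary, and $\delta_i=(f_i-f_j)\bmod1$ for $(i,j)\in C$. This is the description of [5, Theorem 23 and Remark 24]. Most of these inequalities turn out to be redundant.

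For $(i,j)\in C$, let $a_i=b_i+1-\delta_i$. This is the smallest number above $b_i$ with fractional part $f_j$. The $a_i$ are distinct. Let $i^*$ be the node of $C$ for which $a_i$ is smallest.

**Theorem 10** *Let $b\in\mathbb Q^n$. Inequality (9) defines a facet of $\mathrm{conv}(X^{CMF})$ if and only if $T=\emptyset$ or $T=\{i^*\}$. These two inequalities for each cycle, together with*

$$r_i\ge0,\qquad 0\le z_i\le x_i,\qquad s+r_i+z_i\ge b_i,\qquad i=1,\dots,n,$$

*form a minimal description. If all $f_i$ are distinct, the number of facets is $4n+2\sum_{q=2}^n\binom nq(q-1)!$.*

*Proof:* The set $X^{CMF}$ is full-dimensional. Each defining inequality can be made tight while all the others have arbitrarily large slack, so each defines a facet. Also, the coefficients of (9) determine $C$ and $T$ when $|T|\le1$. It remains to prove the first statement.

For $i\in V(C)$, let

$$g_i(s)=\min_{\xi\in\mathbb Z}\big\{(b_i-s-\xi)^++\delta_i\xi\big\}.$$

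An integer $\xi$ attains the minimum exactly when $a_i-1\le s+\xi\le a_i$. The function $g_i$ is continuous and vanishes at $b_i$. It has slope $0$ between $b_i$ and $a_i$, and slope $-1$ between $a_i$ and $b_i+1$. These slopes repeat with period $1$.

For $(i,j)\in C$, the change of slope of $g_i$ at $a_i$ cancels that of $g_j$. Hence $\sum_i(g_i(s)+\delta_i(s-b_i))$ is affine and periodic, so it equals its mean $\frac12\sum_i\delta_i(1-\delta_i)$. The slack of (9) is therefore

$$\sum_{i\in V(C)}\big(r_i+w_i-g_i(s)\big).$$

Each term is nonnegative on $X^{CMF}$.

- For $i\notin T$, it vanishes exactly when $a_i-1\le s+x_i\le a_i$ and $r_i=(b_i-s-x_i)^+$. Since $x_i\ge0$, this can be achieved exactly when $s\le a_i$.
- For $i\in T$, it vanishes exactly when $a_i-1\le s\le a_i$ and $r_i+z_i=(b_i-s)^+$.

Once $s$ is fixed, the triples $(r_i,z_i,x_i)$ can be chosen independently. So the values of $s$ at the tight points form the interval

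$$H=\{s\mid s\le a_{i^*},\ \ s\ge a_i-1\text{ for all }i\in T\}.$$

**I.** Suppose that $T$ contains a node other than $i^*$. Then $s>a_{i^*}-1$ on $H$. If $i^*\notin T$, every tight point has $x_{i^*}=0$, so (9) does not define a facet.

If $i^*\in T$, let $j_1,\dots,j_p$ be the nodes that follow $i^*$ on $C$, up to and including the next node of $T$. Then $j_p\ne i^*$. The function $g_{j_1}+\dots+g_{j_p}$ changes slope only at points congruent modulo $1$ to $a_{i^*}$ or $a_{j_p}$. No such point is interior to $H$, because $H\subseteq[a_{i^*}-1,a_{i^*}]\cap[a_{j_p}-1,a_{j_p}]$. So at the tight points $\sum_{l=1}^p(r_{j_l}+w_{j_l})$ equals an affine function of $s$. This equation does not involve $r_{i^*}$, and again (9) does not define a facet.

**II.** Suppose that $T\subseteq\{i^*\}$, so that $H\supseteq[a_{i^*}-1,a_{i^*}]$. Let

$$\alpha s+\sum_{i=1}^n(\lambda_ir_i+\zeta_iz_i+\eta_ix_i)$$

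be constant on the tight points. For $i\notin V(C)$ the triple $(r_i,z_i,x_i)$ ranges over a full-dimensional set, so its coefficients vanish.

For $i\in V(C)\setminus T$, choose $s\in H$ such that $\xi=a_i-s$ is a positive integer. We may take $r_i=0$, $x_i=\xi$ and any $z_i$ between $(b_i-s)^+$ and $\xi$. This range has positive length, so $\zeta_i=0$. We may also take $r_i=\delta_i$ and $x_i=z_i=\xi-1$, so $\eta_i=\lambda_i\delta_i$.

For $i\in T$, the variable $x_i$ can be increased freely, so $\eta_i=0$. At $s=a_i-1$, the amount $\delta_i$ can be divided at will between $r_i$ and $z_i$, so $\zeta_i=\lambda_i$.

It follows that $\alpha s+\sum_i\lambda_ig_i(s)$ is constant on $H$. For each $(i,j)\in C$ with $i\ne i^*$, the interior of $H$ contains a point congruent to $a_i$. The change of slope there is $\lambda_j-\lambda_i$. So all $\lambda_i$, $i\in V(C)$, have a common value $\lambda$, and then $\alpha=\lambda\sum_i\delta_i$. The linear form is a multiple of the one in (9), which therefore defines a facet. $\square$

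**Example.** Take $b=(5/6,\,9/6,\,20/6,\,1/6)$ and $C=(1,4),(4,2),(2,3),(3,1)$, as in [5, Section 5.3]. Then $(a_1,\dots,a_4)=(7/6,\,14/6,\,23/6,\,3/6)$, so the facets arise from $T=\emptyset$ and $T=\{4\}$. For the choice $T=\{2,4\}$ displayed in [5], the interval $H$ is empty, and the inequality is tight at no feasible point. ■

**Separation.** The algorithm of [5] computes a minimum mean cycle in a complete digraph, which takes $O(n^3)$ operations. The form of the costs allows a faster search.

Putting $s=0$ in the identity used above shows that the constant term of (9) is $\sum_ig_i(0)$, where $g_i(0)=\delta_i\lfloor b_i\rfloor+\min\{\delta_i,f_i\}$. Given a point $(\bar s,\bar r,\bar z,\bar x)$, we thus seek a negative cycle for the costs

$$\bar r_i+\min\{\delta\bar x_i,\bar z_i\}+\delta(\bar s-\lfloor b_i\rfloor)-\min\{\delta,f_i\},\qquad\delta=(f_i-f_j)\bmod1,$$

on the arcs $(i,j)$ with $f_i\neq f_j$.

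Fix $i$, the sign of $f_i-f_j$, and one of the two terms in the first minimum. The cost is then affine in $f_j$. So a Bellman–Ford update at $i$, with labels $D_j$, amounts to four linear minimizations over the points $(f_j,D_j)$ on one side of $f_i$. Sweep these points in each direction, maintain their lower convex hull, and answer each query by binary search. A round costs $O(n\log n)$ operations, and separation costs $O(n^2\log n)$.

### 4.3 Continuous mixing sets with shared variables

We now let each variable $r_i$ of the continuous mixing set appear in several rows. For disjoint index sets $M_1,\dots,M_n$, consider

$$\{(s,r,x)\mid s+r_i+x_j\ge b_j,\ j\in M_i,\ i=1,\dots,n;\ \ r\ge0,\ x\text{ integer}\}. \tag{10}$$

With $y_o=ks$, $y_{p_i}=k(s+r_i)$ and $y_j=k(b_j-x_j)$, this is the tree with arcs $(p_i,o)$ and $(p_i,j)$, $j\in M_i$.

Nonempty sets $A_1,\dots,A_n\subseteq\mathbb Z_k$ form a *minimal balanced collection* [10] if the vectors $\lambda$ for which $\sum_i\lambda_i\chi_{A_i}$ is constant are the multiples of one positive vector. The entries of that vector, scaled to be coprime integers, are the *weights*. Being constant amounts to $k-1$ linear equations, so $n\le k$.

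**Theorem 11** *Let $A_1,\dots,A_n$ be a minimal balanced collection of proper subsets of $\mathbb Z_k$, with weights $\lambda_i$. Some set (10) has a facet whose coprime multipliers on the arcs $(p_i,j)$, $j\in M_i$, take the values $0$ and $\lambda_i$.*

*Over all trees satisfying A1) with at most $m$ continuous nodes, the largest coprime multiplier on an arc at an integer leaf, among the facets of type (ii), is $m^{(1/2+o(1))m}$.*

*Proof:* For each maximal cyclic interval $(\alpha,\beta]$ of $A_i$, put an index $j$ in $M_i$ with $b_j=\beta/k$. Give the arc $(p_i,j)$ the multiplier $\lambda_i$ on this interval. Give $(p_i,o)$ the multiplier $\lambda_i$ outside $A_i$. All other multipliers are zero. The divergence at $p_i$ is $\lambda_i$, and that at $o$ is constant, so $u\in\mathcal K$.

The component of $F_t$ that contains $j$ is either $\{j\}$ or $\{j,p_i\}$. The set $J_j(p_i)$ is a final segment of $B_j$. Hence C2) and C3) hold. At each $t$, exactly one arc at $p_i$ has a positive multiplier. So a vector of $\mathcal K$ with support in that of $u$ has the same form, with some weights $\lambda'$. By (4) at $o$, the sum $\sum_i\lambda'_i\chi_{A_i}$ is constant. Thus C1) holds, and $u$ defines a facet by Theorem 4.

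The upper bound is Corollary 8(c). For the lower bound we use a theorem of Alon and Vũ [1]: there is a regular multi-hypergraph on $k$ vertices, of degree $D=k^{(1/2+o(1))k}$, that has no nonempty proper regular subhypergraph.

By Carathéodory's theorem, its vector of multiplicities is a nonnegative combination of the weight vectors of at most $2^k$ minimal balanced collections. A coefficient above $1$ would give a proper regular subhypergraph. So one of these collections has degree at least $D/2^k$, and hence a weight of at least $D/(k2^k)$. For large $k$ it is not the collection $\{\mathbb Z_k\}$, so its sets are proper. Its tree has at most $k+1$ continuous nodes, and we take $k=m-1$. $\square$

**Example.** The sets $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,3,4\}$ form a minimal balanced collection with weights $1,1,1,2$. They give the rows

$$s+r_1+x_1\ge\tfrac24,\quad s+r_2+x_2\ge\tfrac14,\quad s+r_2+x_5\ge\tfrac34,\quad s+r_3+x_3\ge\tfrac14,\quad s+r_4+x_4\ge0,$$

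and the facet

$$12s+4r_1+4r_2+4r_3+8r_4+2x_1+x_2+2x_3+6x_4+x_5\ge5.$$

The integer nodes are exactly the five leaves. The positive multipliers equal $1$ at four of them and $2$ at the leaf of $x_4$. They are unique up to scaling, so Conjecture 26 of [5] is false. ■

## 5 Final remarks

Conditions C2) and C3) can be read directly from the forests $F_t$, whereas C1) involves a linear system. Theorem 11 explains why: a list of the facets for all trees contains a list of all minimal balanced collections of proper subsets. Multipliers in $\{0,1\}$ do suffice for the facets of type (ii) when the continuous nodes induce a path, and when the tree has a center. We do not know exactly which trees have this property.

Theorem 4 is a statement about trees. When integer leaves are fixed or identified, its inequalities still describe the hull, but Theorem 10 shows that many of them can cease to define facets. We have no comparable local criterion for that situation in general, nor for graphs with cycles of continuous nodes.
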